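# Zeta function of a three layered perceptron at an arbitrary true parameter: a rule of signs for the maximum pole

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden unit of a neural network can be replaced by several copies which share its output weight. We ask whether the maximum pole of the zeta function of learning theory depends on how the weight is shared. For three layered networks with one input, we determine the pole and its order at every true parameter. With one output, they are governed by the number of times the partial sums of the weights can be made to change sign. The known formula gives the least learning coefficient over all ways of sharing, and the actual value can exceed it by an unbounded factor. Deciding whether the known formula holds at a given parameter is NP-complete.

**Keywords** zeta function, local learning coefficient, layered neural networks, rule of signs, NP-completeness.

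## 1 Introduction

A network with surplus hidden units realizes the true function on a large set of parameters. Each point of this set has its own zeta function, with a maximum pole $-\lambda$ of some order $\theta$. For $n$ samples, the Bayes free energy of a small neighborhood of the point contains the terms $\lambda\log n-(\theta-1)\log\log n$ [12]. The least $\lambda$ determines the generalization error. The individual values, called local learning coefficients, determine which true parameters the posterior prefers. They are also the quantities estimated at a trained network [7].

Aoyagi [1] computed the learning coefficient for one input and one output, and treated several outputs in [2]. The local formula of [1] collects the hidden units with equal input weights into groups. It involves only the size of each group and whether its total output weight vanishes. Our question is the following.

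*Does the pole depend on how the total output weight is divided among the members of a group?*

There are results at some special parameters. Kurumadani obtained exact values at smooth points of the true set under a nondegeneracy condition [5], and upper bounds at two parameters where all surplus output weights are zero [6]. For one-dimensional Poisson mixtures, whose weights cannot be negative, Sato and Watanabe [10] showed that each surplus component costs $1/4$. We know of no treatment of general signed weights. It presents two difficulties.

(1) An exceptional divisor contributes only if it has real points over the given parameter. One must therefore know when weighted power sums with *prescribed* weights have common real zeros.

(2) When some of the weights add up to zero, the true set is singular, and the units can separate at several scales. The contributions of all these configurations must be compared.

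We settle (1) by a rule of signs and its converse, and (2) by a volume estimate based on Leja's greedy ordering of points [8]. The answer to the question is yes. The pole depends on the signs of the subset sums of the weights, so the local statement in Main Theorem 1 of [1] needs a correction. The global learning coefficient found there is unaffected.

## 2 Main Theorems and reduction to one group of hidden units

Let $Q,M,p\ge1$ and $P\ge 2p$. A parameter $w=(a_m,b_m)_{m=1}^p$ consists of $a_m\in\mathbb R^M$ and $b_m\in\mathbb R$, where $M$ is the number of outputs. Fix $w^*$ and put
$$\Psi(w)=\sum_{n=1}^P\Big|\sum_{m=1}^p a_mb_m^{Q(n-1)+1}-\sum_{m=1}^p a_m^*\,(b_m^*)^{Q(n-1)+1}\Big|^2 .$$
Let $-\lambda$ be the maximum pole of $\int_U\Psi^z\,dw$ and $\theta$ its order, where $U$ is a sufficiently small ball around $w^*$. We call $(\lambda,\theta)$ the *pair* of $\Psi$ at $w^*$. The zeta function of [1] is the case $M=1$.

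We write $\lesssim$ and $\asymp$ for inequalities up to positive constants. We use two standard facts about nonnegative analytic functions which vanish at the base point but not identically [9, 12].

* The pair is characterized by $\operatorname{vol}\{w\in U:\Psi\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}(\log 1/\varepsilon)^{\theta-1}$ as $\varepsilon\to0$. In particular, comparable functions have the same pair.
* For a sum of functions of disjoint sets of variables, both $\lambda$ and $\theta-1$ are additive.

**The index $\kappa$.** Let $q\ge1$, $s\ge0$ and $e_k=q(k-1)+1$. For $a\in(\mathbb R^M)^s$ and $b\in\mathbb R^s$, set
$$H_k(a,b)=\sum_{m=1}^s a_mb_m^{e_k},\qquad \Phi_{q,s}=\sum_{k=1}^s|H_k|^2 .$$
Call $b$ *regular* if $0,b_1^q,\dots,b_s^q$ are distinct. Let $A_k$ be the set of $a$ for which $H_1=\dots=H_{k-1}=0$ has a regular real solution $b$. Define
$$\kappa_q(a)=\sup\{k: a\in\overline{A_k}\}.$$
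The matrix $(b_m^{e_k})_{k,m\le s}$ is invertible for regular $b$. Hence $1\le\kappa_q(a)\le s$ for $a\neq0$, while $\kappa_q(0)=\infty$. The empty vector counts as $0$.

**The alternation number.** Let $c=(c_0,\dots,c_s)\ne0$ be a real vector with sum zero. Arrange its entries in some order, and let $S_j$ be the sum of the first $j$ entries, $1\le j\le s$. A sequence is *weakly alternating* if its terms are alternately $\ge0$ and $\le0$, starting with either sign. It is *strictly alternating* if, in addition, no term is zero. Let $\operatorname{alt}(c)$ be the greatest length of a weakly alternating subsequence of $S_1,\dots,S_s$, over all orders.

**The groups.** Let $\xi_0=0$, and let $\xi_1,\dots,\xi_r$ be the distinct nonzero values of $(b_m^*)^Q$. Put
$$B_\tau=\{m:(b_m^*)^Q=\xi_\tau\},\qquad \gamma_\tau=\sum_{m\in B_\tau}a_m^*b_m^* .$$
Attach to each group an integer $q_\tau$ and a vector $\alpha_\tau$ with $s_\tau$ entries:

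| group | $q_\tau$ | $s_\tau$ | $\alpha_\tau$ |
|---|---|---|---|
| $\tau=0$ | $Q$ | $\#B_0$ | $(a_m^*)_{m\in B_0}$ |
| $\tau\ge1,\ \gamma_\tau\ne0$ | $1$ | $\#B_\tau$ | $(a_m^*b_m^*)_{m\in B_\tau}$ |
| $\tau\ge1,\ \gamma_\tau=0$ | $1$ | $\#B_\tau-1$ | $(a_m^*b_m^*)_{m\in B_\tau}$ with any one entry omitted |

**Main Theorem 1** *Let $w^*$ be arbitrary, and put $\kappa_\tau=\kappa_{q_\tau}(\alpha_\tau)$.*

(1) *We have*
$$\lambda=\frac{Mr}2+\sum_{\tau=0}^r\ \min_{1\le j\le\kappa_\tau}\frac{2s_\tau+Mq_\tau\, j(j-1)}{4\,(q_\tau(j-1)+1)},$$
*where $j$ runs over integers.*

(2) *Each minimum is attained at one or two values of $j$, and $\theta-1$ is the number of groups for which it is attained at two.*

(3) *If $M=1$ and $0\ne a\in\mathbb R^s$, then*
$$\kappa_q(a)=\begin{cases}\operatorname{alt}\big(-\sum_m a_m,\ a_1,\dots,a_s\big)&\text{if $q$ is odd},\\ s&\text{if $q$ is even}.\end{cases}$$

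For $M\ge2$, the index remains a condition of real solvability. We do not claim a combinatorial rule for it in general.

Now let $f(x,w)=\sum_{m=1}^p a_m\tanh(b_mx)$, with standard Gaussian noise and an input $X$ which has a compactly supported density. The Kullback function is $K(w)=\frac12E|f(X,w)-f(X,w^*)|^2$. Put $j_0(s)=\min\{j\ge1:j(j+1)\ge2s\}$.

**Main Theorem 2**

(1) *At every $w^*$, the pair of $K$ is given by Main Theorem 1 with $Q=2$.*

(2) *Let $M=1$. Take a network with $r$ units whose output weights are nonzero and whose input weights have distinct nonzero absolute values. Replace one unit, of output weight $A$, by $s\ge2$ copies with output weights $a_1^*+\dots+a_s^*=A$. Put $\kappa=\operatorname{alt}(-A,a_1^*,\dots,a_s^*)$. Then*
$$\lambda=r-1+\frac{j^2+j+2s}{4j},\qquad j=\min\{\kappa,j_0(s)\}.$$
*The order is $2$ if $j<\kappa$ and $j(j+1)=2s$, and is $1$ otherwise. The values of $j$ which occur are exactly $2,3,\dots,j_0(s)$. Each occurs on a nonempty open set of divisions of $A$.*

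(3) *In (2), let $r=1$ and all $b_m^*=1$. Given integers $a_1^*,\dots,a_s^*$ with positive sum, it is strongly NP-complete to decide whether $\lambda$ takes its least value, the one with $j=j_0(s)$. The problem remains NP-complete when only two of the $a_m^*$ are negative.*

**Remark 1** The formula of [1] gives the least value in (2), which is $r+\sqrt{s/2}+O(1)$. It is attained at $(A,0,\dots,0)$, where $\kappa=s$. If instead all copies have the sign of $A$, then $\kappa=2$ and $\lambda=r+(s-1)/4$. The first discrepancy in $\lambda$ can be seen by hand. For $r=1$ and four positive copies, $\Psi\asymp u^2+v^2+(t_1^2+t_2^2+t_3^2)^2$ in suitable coordinates. Hence $\lambda=7/4$, whereas the formula of [1] gives $5/3$.

**Remark 2** The signs of the individual weights do not determine $\lambda$. Represent $\tanh x$ by seven copies with weights $(1,1,1,1,1,1,t)/(6+t)$. Then
$$\lambda=\tfrac52\quad(t>0),\qquad \lambda=\tfrac{13}6\quad(-1<t\le0),\qquad \lambda=\tfrac{17}8\quad(-5\le t\le-1).$$

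We first separate the groups. This decomposition goes back to [1]. We prove a version which keeps track of the base point.

**Lemma 1** *Let $(\lambda_\tau,\theta_\tau)$ be the pair of $\Phi_{q_\tau,s_\tau}$ at $(\alpha_\tau,0)$, understood as $(0,1)$ if $s_\tau=0$. Then*
$$\lambda=\frac{Mr}2+\sum_{\tau}\lambda_\tau,\qquad\theta-1=\sum_\tau(\theta_\tau-1).$$

**Proof** For an $\mathbb R^M$-valued measure $\mu$ on $\mathbb R$, put $\|\mu\|_n^2=\sum_{0\le k<n}|\mu(t^k)|^2$. Suppose that $\mu$ is carried by $d$ points of a fixed bounded set. Division by the monic polynomial with these roots gives $|\mu(g)|\lesssim\|\mu\|_d$ for polynomials $g$ of bounded degree and coefficients. Thus $\|\mu\|_n\asymp\|\mu\|_d$ for fixed $n\ge d$. The moments may also be taken about any bounded center.

Set
$$\mu_\tau=\sum_{m\in B_\tau}a_mb_m\delta_{b_m^Q}-\gamma_\tau\delta_{\xi_\tau},\qquad\mu=\sum_\tau\mu_\tau,$$
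so that $\Psi=\|\mu\|_P^2$. The polynomials $R_\tau=(t-\xi_\tau)\prod_{m\in B_\tau}(t-b_m^Q)$ are pairwise coprime at $w^*$. Near $w^*$, the Chinese remainder theorem therefore gives polynomials $\chi_\tau$, of bounded degree and coefficients, which are $1$ modulo $R_\tau$ and $0$ modulo the other $R_{\tau'}$. Since $\mu_\tau(g)=\mu(\chi_\tau g)$, we obtain
$$\Psi\asymp\sum_\tau\|\mu_\tau\|_P^2 .$$
The summands involve disjoint variables, and $\|\mu_0\|_P^2\asymp\Phi_{Q,s_0}$.

For $\tau\ge1$, use the coordinates $c_m=a_mb_m$ and $t_m=b_m^Q-\xi_\tau$, $m\in B_\tau$. Put $u=\sum c_m-\gamma_\tau$.

If $\gamma_\tau\neq0$, the moments about $\xi_\tau$ give $\|\mu_\tau\|_P^2\asymp|u|^2+\Phi_{1,s_\tau}(c,t)$. Write
$$c_m=\big(I+u\gamma_\tau^{T}/|\gamma_\tau|^2\big)\tilde c_m .$$
Then $\tilde c$ ranges in the affine space $\sum\tilde c_m=\gamma_\tau$, and $(u,\tilde c,t)$ are local coordinates. We have $\Phi_{1,s_\tau}(c,t)\asymp\Phi_{1,s_\tau}(\tilde c,t)$, and the latter does not involve $u$. So the pair of $\|\mu_\tau\|_P^2$ is $(M/2+\lambda_\tau,\theta_\tau)$.

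If $\gamma_\tau=0$, let $l$ be the omitted index. The moments about $b_l^Q$ give
$$\|\mu_\tau\|_P^2\asymp|u|^2+\Phi_{1,s_\tau}\big((c_m)_{m\ne l},(t_m-t_l)_{m\ne l}\big).$$
The variables on the right are part of a coordinate system, so the pair is again $(M/2+\lambda_\tau,\theta_\tau)$. Q.E.D.

## 3 Proof of Main Theorem 1: Part 1

In this section $M=1$, and we prove (3).

Take nodes $x_0<\dots<x_s$, with $x_0\geq0$ if $q$ is even. Then $x^q$ is increasing on $[x_0,x_s]$. For real numbers $S_1,\dots,S_s$, let $F$ equal $S_j$ on $(x_{j-1},x_j)$ and $0$ elsewhere. Consider the equations
$$\int F(x)\,x^{qi}\,dx=0\qquad(0\le i\le k-2).\tag{1}$$
The next lemma is the classical sign rule for Chebyshev systems [4].

**Lemma 2** *If $F\ne0$ satisfies (1), then $S_1,\dots,S_s$ has a strictly alternating subsequence of length $k$.*

**Proof** Otherwise there are nodes $z_1,\dots,z_d$, with $d\le k-2$, such that $F(x)\prod_i(x^q-z_i^q)$ does not change sign. Its integral is nonzero, contrary to (1). Q.E.D.

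We need a converse in which the heights $S_j$ are prescribed and only the nodes can move.

**Lemma 3** *Suppose that $S_1,\dots,S_s$ has a strictly alternating subsequence of length $k$. Let $0\le l\le s$, with $l=0$ if $q$ is even. Then (1) holds for some $x_0<\dots<x_s$ with $x_l=0$.*

**Proof** We may assume $k\ge2$. First let $s=k$. Let $O$ be the open orthant containing $(S_1,\dots,S_k)$, and let $O'\subset O$ be the set of vectors for which the assertion holds.

*The set $O'$ is nonempty.* Fix any admissible nodes. Then (1) consists of $k-1$ linear equations in $k$ heights, so it has a nonzero solution. By Lemma 2, this solution or its negative lies in $O$.

*The set $O'$ is open.* Put $S_0=S_{k+1}=0$. The derivative of the $i$-th integral in (1) with respect to $x_j$ is $(S_j-S_{j+1})x_j^{qi}$. The factors $S_j-S_{j+1}$ are nonzero and the $x_j^q$ are distinct. So the Jacobian with respect to the $k$ free nodes has rank $k-1$, and the implicit function theorem applies.

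*The set $O'$ is closed in $O$.* Take a sequence in $O'$ which converges in $O$. By homogeneity, we can choose the corresponding nodes with $x_k-x_0=1$. Pass to a subsequence along which they converge. The limit step function is nonzero and satisfies (1). By Lemma 2, it has at least $k$ steps, so no two nodes have merged.

Since $O$ is connected, $O'=O$.

For general $s$, regard the left sides of (1) as polynomials in the gaps $x_j-x_{j-1}$, with $x_l=0$. Set the gaps outside the alternating subsequence equal to zero. The case just proved gives a solution in which the other $k$ gaps are positive, and the Jacobian with respect to those gaps has rank $k-1$. By the implicit function theorem, a solution persists when the zero gaps are made small and positive. Q.E.D.

Let $q$ be odd and $a\ne0$. Place the weight $a_m$ at $b_m$, and the weight $-\sum a_m$ at $0$. If $b$ is regular, these $s+1$ points are distinct. Arrange them as $x_0<\dots<x_s$, and let $S_j$ be the partial sums of their weights. Summation by parts gives
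$$H_i(a,b)=-\sum_{j=1}^sS_j\big(x_j^{e_i}-x_{j-1}^{e_i}\big)=-e_i\int F(x)\,x^{q(i-1)}\,dx.\tag{2}$$
By Lemmas 2 and 3, we have $a\in A_k$ if and only if, for some order, the partial sums have a strictly alternating subsequence of length $k$. For each order, the map $a\mapsto(S_1,\dots,S_s)$ is a linear isomorphism. Passing to the closure therefore replaces "strictly" by "weakly". This proves (3) for odd $q$.

Let $q$ be even. It suffices to show that $A_s$ is dense, so we may assume $|a_1|>\dots>|a_s|>0$. The substitution $(a_m,b_m)\to(-a_m,-b_m)$ preserves regularity and every $H_i$. Hence we may also assume that the signs of the $a_m$ alternate. For the order $0<b_1<\dots<b_s$, the partial sums $S_j=-(a_j+\dots+a_s)$ alternate strictly. Lemma 3 and (2) give $a\in A_s$. This completes the proof of (3).

## 4 Proof of Main Theorem 1: Part 2

Let $M$ be arbitrary again. Fix $q$, $s\ge1$ and $\alpha\in(\mathbb R^M)^s$, and write $\kappa=\kappa_q(\alpha)$ and $\Phi=\Phi_{q,s}$. Put $E_0=0$, $E_j=e_1+\dots+e_j$ and
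$$g(j)=\frac{s+Mq\,j(j-1)/2}{e_j}=M(j-1)+\frac{s-ME_{j-1}}{e_j}=Mj+\frac{s-ME_j}{e_j}.$$
Then
$$g(j+1)-g(j)=(ME_j-s)\Big(\frac1{e_j}-\frac1{e_{j+1}}\Big).\tag{3}$$
So the first minimizer of $g$ on $1\le j\le\kappa$ is
$$J=\min\big\{\kappa,\ \min\{j:ME_j\ge s\}\big\}.$$
There is a second minimizer, namely $J+1$, exactly when $J<\kappa$ and $ME_J=s$. We call this the *tied case*. Note that $J\le s$ and $ME_{J-1}<s$.

By Lemma 1, statements (1) and (2) of Main Theorem 1 follow from the next theorem.

**Theorem 4** *Let $U$ be a sufficiently small neighborhood of $(\alpha,0)$, and put $V(\varepsilon)=\operatorname{vol}\{(a,b)\in U:\Phi\le\varepsilon^2\}$. Then $V(\varepsilon)\asymp\varepsilon^{g(J)}\log(1/\varepsilon)$ in the tied case, and $V(\varepsilon)\asymp\varepsilon^{g(J)}$ otherwise.*

For $s=1$, we have $\Phi=|a|^2b^2$ and $g(J)=1$. The tied case is $M=1$, $\alpha=0$, and the theorem is immediate. Assume from now on that $s\ge2$. In the tied case we then have $J+1\le s$, since $E_J>J$ for $J\ge2$.

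In this section we prove the lower bound for $V$. We shrink all input weights at the same rate, as in [11] and [6].

Let $j\le\min\{\kappa,s\}$. By the definition of $\kappa$, there are $a'$ arbitrarily close to $\alpha$ and a regular $b'$ with $H_i(a',b')=0$ for $i<j$. The map
$$(a,\beta)\mapsto\big(H_1(a,\beta),\dots,H_s(a,\beta),\beta\big)$$
is a local diffeomorphism at $(a',b')$. Fix a small neighborhood $N$ of this point on which $\frac34|b'|<|\beta|<\frac54|b'|$. Uniformly for $0<\eta_i\le1$,
$$\operatorname{vol}\{(a,\beta)\in N:|H_i(a,\beta)|\le\eta_i\ \text{ for } i<j\}\gtrsim\prod_{i<j}\eta_i^M .$$

Choose $\rho>0$ with $\rho^{e_j}\le\varepsilon$, and with $\varepsilon\le\rho^{e_i}$ for all $i<j$. Put $\eta_i=\varepsilon\rho^{-e_i}$ and $b=\rho\beta$. Since $H_i(a,b)=\rho^{e_i}H_i(a,\beta)$, we obtain, for small $\varepsilon$, a set $N_\rho\subset U$ on which $\Phi\lesssim\varepsilon^2$, with
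$$\operatorname{vol}N_\rho\gtrsim\varepsilon^{M(j-1)}\rho^{\,s-ME_{j-1}}.\tag{4}$$
Taking $j=J$ and $\rho=\varepsilon^{1/e_J}$ gives $V(\varepsilon)\gtrsim\varepsilon^{g(J)}$.

In the tied case, take $j=J+1$. The right side of (4) equals $\varepsilon^{MJ}=\varepsilon^{g(J)}$ for every $\rho\in[\varepsilon^{1/e_J},\varepsilon^{1/e_{J+1}}]$. This interval contains $\asymp\log(1/\varepsilon)$ powers of $2$, and the corresponding sets $N_\rho$ are disjoint. This gives the logarithmic factor.

## 5 Proof of Main Theorem 1: Part 3

It remains to prove the upper bound in Theorem 4. We may assume that $|b_m|\le1/2$ on $U$, and we may disregard the null set where $b$ is not regular.

### 5.1 Step 1: ordering the units

Put
$$\pi_j(x)=x\prod_{i<j}(x^q-b_i^q),\qquad D_j=|\pi_j(b_j)|>0 .$$
The polynomial $\pi_j$ is monic of degree $e_j$ and depends only on $b_1,\dots,b_{j-1}$. By choosing the units one after another, we can renumber them so that
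$$|\pi_j(b_m)|\le D_j\qquad\text{for all } j,m.\tag{5}$$
There are finitely many numberings, and $\kappa$ is invariant under permutations. So it suffices to estimate the part of $V$ on which (5) holds.

As in Lemma 1 of [1], we use Newton's basis. Define
$$d_j=\sum_{m\ge j}\frac{\pi_j(b_m)}{\pi_j(b_j)}\,a_m ,$$
and write $d=La$. The matrix $L$ is triangular with unit diagonal. By (5), its entries have absolute value at most $1$. Hence $L$ and $L^{-1}$ are bounded uniformly in $b$.

The polynomial $\pi_j$ is a combination of $x^{e_1},\dots,x^{e_j}$ with bounded coefficients. Therefore $\Phi\le\varepsilon^2$ implies
$$D_j|d_j|\lesssim\varepsilon\qquad(1\le j\le s).\tag{6}$$
For fixed $b$, the admissible $a$ thus have volume
$$\lesssim\prod_{j\le J}\min\{1,\varepsilon/D_j\}^M.\tag{7}$$

### 5.2 Step 2: the real obstruction

Put $\rho_j=\min_{i\le j}D_i^{1/e_i}$, so that $1\ge\rho_1\ge\rho_2\ge\cdots$.

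**Lemma 5** *If $\kappa<\infty$ and $U$ is small enough, then (5) and $\Phi\le\varepsilon^2$ imply $\rho_\kappa\lesssim\varepsilon^{1/e_\kappa}$.*

**Proof** The distance $2\delta$ from $\alpha$ to $A_{\kappa+1}$ is positive. Take $U\subset\{|a-\alpha|<\delta\}$, and set
$$a'=L^{-1}(0,\dots,0,d_{\kappa+1},\dots,d_s).$$
Then $\sum_m a'_m\pi_j(b_m)=0$ for $j\le\kappa$. The polynomials $\pi_1,\dots,\pi_\kappa$ have the same span as $x^{e_1},\dots,x^{e_\kappa}$, so $a'\in A_{\kappa+1}$. Hence $|a-a'|\ge\delta$.

Since $L^{-1}$ is bounded, $|d_j|\gtrsim1$ for some $j\le\kappa$. By (6), we have $D_j\lesssim\varepsilon$. Therefore $\rho_\kappa\lesssim\varepsilon^{1/e_j}\le\varepsilon^{1/e_\kappa}$. Q.E.D.

### 5.3 Step 3: summing over the scales

Fix integers $0\le y_1\le\dots\le y_J=y$. Consider those $b$ which satisfy (5) and
$$2^{-y_j-1}<\rho_j\le2^{-y_j}\qquad(j\le J).$$
For them, $D_j\ge\rho_j^{e_j}\gtrsim2^{-e_jy_j}$.

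We bound their volume one coordinate at a time. Fix $b_1,\dots,b_{m-1}$, and put $j=\min\{m,J\}$. For some $i\le j$, we have
$$|\pi_i(b_m)|\le D_i\le2^{-e_iy_j}.$$
So $b_m$ is within $2^{-y_j}$ of a complex root of $\pi_i$, which is also a root of $\pi_j$. Thus $b_m$ lies in a set of length $\lesssim2^{-y_j}$.

When $J\ge2$, the bound for $b_2$ improves by the factor $2^{-(y_2-y_1)}$. To see this, we may suppose $y_2>y_1$. Then $|\pi_2(b_2)|\le2^{-(q+1)y_2}$. The $q+1$ roots of $\pi_2$ have mutual distances $\gtrsim|b_1|\gtrsim2^{-y_1}$. Hence $b_2$ is at distance $\gtrsim2^{-y_1}$ from all roots but the nearest. Its distance from the nearest root is therefore
$$\lesssim2^{-(q+1)y_2+qy_1}\le2^{-y_2}\,2^{-(y_2-y_1)}.$$

By Fubini's theorem and (7), the contribution of $(y_1,\dots,y_J)$ to $V$ is
$$\lesssim\ \varepsilon^{M(J-1)}\,2^{-(y_2-y_1)}\prod_{j<J}2^{(Me_j-1)y_j}\cdot2^{-(s-J+1)y}\min\{1,\varepsilon2^{e_Jy}\}^M ,$$
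where the factor $2^{-(y_2-y_1)}$ is omitted if $J=1$.

If $J\ge2$, sum first over $y_1\le y_2$. Because of the extra factor, this sum is $\lesssim2^{(Me_1-1)y}$, even when $Me_1=1$. For $2\le j<J$, we have $Me_j>1$, so the sum over $y_j\le y$ is $\lesssim2^{(Me_j-1)y}$. For every $J$ we obtain
$$V(\varepsilon)\lesssim\varepsilon^{M(J-1)}\sum_y2^{-(s-ME_{J-1})y}\min\{1,\varepsilon2^{e_Jy}\}^M,$$
where $y$ runs over the values which occur on $\{\Phi\le\varepsilon^2\}$. With $Y=e_J^{-1}\log_2(1/\varepsilon)$, this reads
$$V(\varepsilon)\lesssim\varepsilon^{g(J)}\Big(\sum_{y\ge Y}2^{-(s-ME_{J-1})(y-Y)}+\sum_{0\le y<Y}2^{-(ME_J-s)(Y-y)}\Big).$$

The first sum is bounded, since $ME_{J-1}<s$. For the second sum there are three cases.

* If $J=\kappa$, Lemma 5 gives $y\ge Y-O(1)$, so the sum is bounded.
* If $J<\kappa$ and $ME_J>s$, it is a bounded geometric sum.
* If $J<\kappa$ and $ME_J=s$, which is the tied case, it is $O(\log1/\varepsilon)$.

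This proves Theorem 4, and with it Main Theorem 1. Q.E.D.

## 6 Proof of Main Theorem 2

### 6.1 Proof of (1)

The function $\phi_x(t)=\tanh(x\sqrt t)/\sqrt t$ is real analytic in $(x,t)$ near $\mathbb R\times[0,\infty)$. Let $t_1,\dots,t_{2p}$ list the numbers $b_m^2$ and $(b_m^*)^2$. With $\mu$ as in Lemma 1, Newton's interpolation formula gives
$$f(x,w)-f(x,w^*)=\mu(\phi_x)=\sum_{j=1}^{2p}\phi_x[t_1,\dots,t_j]\ \mu\Big(\prod_{i<j}(t-t_i)\Big).$$

The divided differences $\phi_x[t_1,\dots,t_j]$ are linearly independent in $L^2$ of the input distribution. Indeed, a linear relation among them holds on a set of positive measure, and hence for all $x$. All odd Taylor coefficients of $\tanh$ are nonzero. Expanding at $x=0$, we find that the same relation holds for the divided differences of each of $1,t,t^2,\dots$. Its coefficients then vanish one after another.

The Gram matrix of these functions is thus positive definite, and it is continuous in $w$. Hence $K\asymp\|\mu\|_{2p}^2\asymp\Psi$ near $w^*$. Q.E.D.

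### 6.2 Proof of (2)

Call a nonzero real vector with sum zero *indecomposable* if no proper nonempty subfamily of its entries has sum zero.

**Lemma 6** *Let $c$ be indecomposable, with $\nu$ negative entries.*

(i) *Appending $z$ zeros to $c$ increases $\operatorname{alt}(c)$ by exactly $z$.*

(ii) *We have $\operatorname{alt}(c)\le2\nu$. Equality holds if and only if, in some order, every negative entry takes the running sum from a positive value to a negative value.*

**Proof** (i) A partial sum can vanish only before the first nonzero entry or after the last one. So at most $z$ of the $S_j$ vanish. The others are the partial sums of an ordering of $c$, possibly with consecutive repetitions. This gives the upper bound. It is attained by placing the zeros first.

(ii) No $S_j$ vanishes, so $\operatorname{alt}(c)$ is the greatest possible number of runs of constant sign. Each positive run is ended by a negative entry, and each negative run is begun by one. Hence there are at most $\nu$ runs of each sign. There are $2\nu$ runs exactly when every negative entry plays both roles. Q.E.D.

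In the setting of (2), each unsplit unit contributes $1$ to $\lambda$ and $0$ to $\theta-1$. The alternation number is invariant under nonzero scaling. So the formulas for $\lambda$ and $\theta$ follow from Main Theorem 1 and equation (3).

Among three or more real numbers, two have a nonnegative product. Placing two such entries first and last gives $S_1S_s\le0$, so $\kappa\ge2$.

Now let $0\le z\le s-2$. Give $z$ copies the weight zero, and give the others nonzero weights with the sign of $A$. By Lemma 6, $\kappa=z+2$. Thus each value $k\in\{2,\dots,s\}$ occurs.

Finally, Section 3 shows that $A_k\setminus\{0\}$ is open. Hence the cone $(A_k\setminus\{0\})\setminus\overline{A_{k+1}}$ is open. On it $\kappa=k$, and every point with $\kappa=k$ lies in its closure. After scaling, it meets the hyperplane $\sum a_m=A$ in a nonempty open set. Q.E.D.

### 6.3 Proof of (3)

By equation (3), the question is whether $\kappa\ge j_0(s)$. An order and a subsequence form a certificate, so the problem is in NP.

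Consider the following partition problem. We are given $h\ge2$ and positive integers $x_1,\dots,x_n<T$ with sum $hT$, and we ask whether they can be divided into $h$ classes of sum $T$. This is NP-complete for $h=2$ (PARTITION), and strongly NP-complete for variable $h$ (it contains 3-PARTITION) [3].

We may assume $n\ge8h^2$. For $h=2$, the smaller instances can be solved directly. For variable $h$, put $R=8(h+1)^2$ and multiply $T$ and all $x_i$ by $R+1$. With the new $T$, add one item $T-R$ and $R$ items equal to $1$, and increase $h$ by one. The added items must form a class by themselves, so the answer is unchanged.

Let $c$ have the following entries:

* the positive entries $h^2x_1,\dots,h^2x_n$;
* $h$ *large* negative entries, each equal to $-(h^2T-h+1)$;
* $h-1$ *small* negative entries, each equal to $-h$.

A subfamily with positive entries indexed by $I$, with $t$ large entries and with $u$ small entries has sum
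$$h^2\Big(\sum_{i\in I}x_i-tT\Big)+t(h-1)-uh.\tag{8}$$
We have $|t(h-1)-uh|<h^2$, and $h-1$ and $h$ are coprime. So (8) vanishes exactly for the empty family and the full family. Thus $c$ is indecomposable, and $\operatorname{alt}(c)\le4h-2$ by Lemma 6. We claim that equality holds if and only if the partition exists.

Suppose that equality holds, and take an order as in Lemma 6 (ii). Just before the $(u+1)$-st small entry, where $0\le u\le h-2$, the running sum (8) lies strictly between $0$ and $h$. Here
$$2h-h^2\le t(h-1)-uh\le h^2-h.$$
This forces $\sum_{i\in I}x_i=tT$ and $uh<t(h-1)<(u+1)h$. The last inequalities give $t=u+1$. Hence the small entries cut the positive entries into $h$ classes, in each of which the $x_i$ have sum $T$.

Conversely, suppose that the partition exists. Each class has at least two members. For $v=1,\dots,h$, list one member of the $v$-th class, then a large entry, then the rest of the class, and then a small entry if $v<h$. In the $v$-th block, the running sum starts at $1-v$, becomes positive, becomes negative, and rises to $h-v$. If $v<h$, it then falls to $-v$. Every negative entry takes it from a positive value to a negative value, which proves the claim.

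The vector $c$ has $s'+1$ entries, where $s'=n+2h-2\ge8h^2$. Hence $j_0(s')\ge4h-2$. As $z$ increases by one, $j_0(s'+z)-z$ decreases by $0$ or $1$, and it is at most $0$ when $z=s'$. We can therefore find $z\le s'$ with
$$j_0(s'+z)=4h-2+z .$$

Remove one large entry from $c$ and append $z$ zeros. Let $a^*$ be the resulting vector. It has $s=s'+z$ entries and positive sum. By Lemma 6 (i), $\kappa=\operatorname{alt}(c)+z$. Thus $\kappa\ge j_0(s)$ if and only if the partition exists.

All the numbers constructed are bounded by a polynomial in $n$, $h$ and $T$, which proves strong NP-hardness. For $h=2$, exactly two entries of $a^*$ are negative. Q.E.D.
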